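\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tw}{\mathscr V}
\newcommand{\En}{\mathrm V}

\title{Adaptive Modular Geometric Control of Manipulators with Inertias in a Known Range: Nearly the Known-Model Ultimate Bound Without Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hejrati, Barjini, Alcan and Mattila proposed an adaptive modular controller for manipulators on $SE(3)$. Their main theorem gives semi-global ultimate boundedness, with a residual determined by the error in the nominal inertias. This paper modifies the controller so that the bound becomes global and, when the inertias lie in a known range of arbitrary width, that residual disappears. We consider fixed-base serial revolute arms with known kinematics, measured joint velocities and measured joint angles counted on the real line. The reference may be any motion with bounded velocity and acceleration, and the joints may be subject to a bounded disturbance of unknown size. For every prescribed $\varepsilon>0$, every inertia in the range and every initial state of the arm, the limit superior of the velocity-error energy is at most $1+\varepsilon$ times its exact worst case under the same feedback law with known inertias, at the same peak disturbance level. Hence the ultimate link errors on $SE(3)$ are at most proportional to the peak disturbance, and they vanish when there is no disturbance. No excitation is assumed, and the feedback and adaptation gains are arbitrary fixed positive numbers. The estimates remain physically consistent, and memory and computation are linear in the number of links. The design lets the estimates leak toward a moving anchor, which is gated by a self-tuned dead zone.
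\end{abstract}

\section{INTRODUCTION}

A manipulator in service rarely has the inertia listed in its design data, and it is never free of unmodeled forces. Adaptive control \cite{slotine} addresses the first difficulty but is sensitive to the second. If the task does not excite all parameters, a small disturbance can slowly move the estimates far from their true values. A later change of motion then causes a large tracking error, called a burst. Since the task is chosen by the user, a useful guarantee should not depend on its excitation.

Modular and geometric formulations have made adaptation practical for arms with many links. Virtual decomposition control \cite{zhu} assigns a control law and an estimator to each body and joint, and proves stability through the cancellation of virtual power flows. Physically consistent inertias correspond to positive-definite pseudo-inertia matrices \cite{wensing}. The natural adaptation law of Lee, Kwon and Park \cite{lee} evolves on these matrices and gives asymptotic tracking for an undisturbed arm, also in modular form \cite{hejrati22}. Hejrati, Barjini, Alcan and Mattila \cite{source} recently combined this adaptation with link-level control on $SE(3)$, using leakage toward a nominal inertia $L^0$ to prevent drift. Their main result \cite[Theorem~3 and its proof]{source} is semi-global uniform ultimate boundedness. The residual in its Lyapunov estimate is proportional to the squared distance between $L^0$ and the true inertia $L$, although the model contains no disturbance.

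This residual reflects a familiar compromise \cite{ioannousun}. Leakage gives a pointwise error bound but leaves a bias. A fixed dead zone \cite{peterson} needs an upper bound on the disturbance, and its residual is set by that bound even if the actual disturbance is zero. Projection and switching leakage \cite{ioannou86} remove the bias, but they guarantee a small response to small disturbances only in the mean square. Tsakalis \cite{tsakalis} showed that this is a real limitation: without excitation, a wide class of algorithms bursts under arbitrarily small perturbations.

Several approaches reduce the residual by other means. Fradkov \cite{fradkov} comes within an additive tolerance of the known-parameter estimate by taking a sufficiently large adaptation gain. The controller of Karafyllis and Krstic \cite{dads} reaches an assigned positive residual without any prior bounds, by raising its feedback gain. Integral-of-sign feedback \cite{patil} gives exact semi-global tracking for smooth disturbances with known bounds, using a discontinuous integrand. Composite methods obtain exponential convergence for undisturbed plants under weak or partial excitation \cite{cervantes,shen}, and store matrices that couple all parameters. For discrete-time linear plants, Sokolov \cite{sokolov} obtained asymptotically suboptimal control by treating the disturbance bound as a further unknown, and on-line estimation of such bounds for use in a dead zone appears in \cite{feng}. The aims of \cite{fradkov,sokolov} are the closest to ours.

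We ask whether a modular controller with fixed gains can match the known-inertia ultimate bound up to a \emph{factor} close to one, at all disturbance levels simultaneously. Such a bound excludes both bias and recurring bursts out of proportion to the disturbance. We are not aware of a result of this kind for manipulators. For fixed-base revolute chains with known kinematics, state feedback, references with bounded velocity and acceleration, and bounded disturbances, we prove the following.
\begin{itemize}
\item The worst-case ultimate velocity-error energy of a recursive controller with known inertias is computed exactly, for every arm (Theorem~\ref{thm:nominal}).
\item Its adaptive version is globally uniformly ultimately bounded, for all physically consistent inertias and all positive gains (Theorem~\ref{thm:global}). No velocity bound or logarithmic chart restricts the initial state of the arm.
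\item If $\kappa^{-1}L^0\preceq L\preceq\kappa L^0$ for a known $\kappa\ge1$, the ultimate error energy of the adaptive controller is at most $1+\varepsilon$ times the known-inertia worst case at the same peak disturbance level (Theorem~\ref{thm:main}). The factor does not depend on $\kappa$, the gains, the reference or the number of links. An integral measure of the excess over this level up to time $T$ is $O(\log T)$, uniformly over references and initial states.
\end{itemize}
The adaptation law builds on \cite{lee} and on the idea of leakage toward a filtered estimate, which we take from Yucelen and Haddad \cite{yucelen}. The new elements are a gate that acts only on that filter, a multiplicative rule for the gate threshold, and the dissipation estimate that connects them (Lemma~\ref{lem:budget}).

Section~\ref{sec:prelim} fixes the model and the performance measure. Sections~\ref{sec:nominal} and~\ref{sec:adaptive} treat known and unknown inertias. Section~\ref{sec:results} compares the result with projection-type laws and discusses its costs, and Section~\ref{sec:conclusion} concludes.

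\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Notation and Geometric Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $u_+=\max\{u,0\}$. A twist $\tw\in\mathbb R^6$, with its angular part first, corresponds to the $4\times4$ matrix $\tw^\wedge\in\mathfrak{se}(3)$. The adjoint maps are $\Ad$ and $\ad$, and $\mathscr P(k)$ is the set of symmetric positive-definite $k\times k$ matrices.

A pseudo-inertia $L_i\in\mathscr P(4)$ determines the spatial inertia $M_i\succ0$ through
\begin{equation}\label{eq:pairing}
u^\top M_i w=\tr\big(L_iS(u,w)\big),\qquad
S(u,w)=\tfrac12\big((u^\wedge)^\top w^\wedge+(w^\wedge)^\top u^\wedge\big).
\end{equation}
The map $L_i\mapsto M_i$ is linear and preserves the order $\preceq$. We collect the $n$ pseudo-inertias and the $n$ rotor inertias $I_{mi}>0$ in one block-diagonal matrix of size $N=5n$,
\[
L=\diag(L_1,\dots,L_n,I_{m1},\dots,I_{mn})\in\mathscr P:=\mathscr P(4)^n\times\mathscr P(1)^n .
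\]

\begin{defn}
Fix $\gamma>0$, $\kappa\ge1$ and a nominal model $L^0\in\mathscr P$. The log-determinant divergence and the prior range are
\begin{align*}
D(L\|X)&=\gamma\big(\tr(X^{-1}L)-\log\det(X^{-1}L)-N\big),\\
\mathcal S&=\{X\in\mathscr P:\ \kappa^{-1}L^0\preceq X\preceq\kappa L^0\}.
\end{align*}
With $G=(L^0)^{1/2}$, define $\Pi:\mathscr P\to\mathcal S$ by $\Pi(X)=G\operatorname{clip}(G^{-1}XG^{-1})\,G$. Here $\operatorname{clip}$ moves each eigenvalue to the nearest point of $[\kappa^{-1},\kappa]$. Finally, let $\bar a=\max_{X\in\mathcal S}D(L\|X)$.
\end{defn}

The map $\Pi$ acts block by block. It is Lipschitz, since clipping is the Frobenius projection onto a convex set.

\begin{lem}\label{lem:div}
Let $L\in\mathscr P$.
\begin{enumerate}
\item[(a)] $D(L\|\cdot)$ is nonnegative, and its sublevel sets are compact subsets of $\mathscr P$.
\item[(b)] If a curve $X(t)\in\mathscr P$ satisfies $\frac{d}{dt}X^{-1}=-W/\gamma+\alpha(Y^{-1}-X^{-1})$ with $\alpha(t)\ge0$ and $Y(t)\in\mathscr P$, then
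\[
\tfrac{d}{dt}D(L\|X)\le\tr\big((X-L)W\big)+\alpha\big(D(L\|Y)-D(L\|X)\big).
\]
\item[(c)] If $L\in\mathcal S$, then $\bar a\le\gamma N\kappa^2$, and $D(L\|\Pi(X))\le D(L\|X)$ for all $X\in\mathscr P$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $D(L\|X)=\gamma\sum_k\phi(\mu_k)$, where $\mu_k$ are the eigenvalues of $X^{-1}L$ and $\phi(\mu)=\mu-1-\log\mu$. The function $\phi$ is nonnegative and tends to infinity at $0$ and at $\infty$, which gives (a).

As a function of $X^{-1}$, the divergence is convex with gradient $\gamma(L-X)$. Hence
\[
\gamma\tr\big((L-X)(Y^{-1}-X^{-1})\big)\le D(L\|Y)-D(L\|X),
\]
and (b) follows from the chain rule.

For $L,X\in\mathcal S$, the $\mu_k$ lie in $[\kappa^{-2},\kappa^2]$, and $\phi(\mu)\le\max\{\mu,1/\mu\}$. This bounds $\bar a$. For the last claim, invariance of $D$ under congruence lets us assume $L^0=I$. Let $X$ have eigenvalues $x_k$ and orthonormal eigenvectors $u_k$, and put $\ell_k=u_k^\top Lu_k\in[\kappa^{-1},\kappa]$. Up to a term depending only on $L$, the divergence equals $\gamma\sum_k(\ell_k/x_k+\log x_k)$. Each summand decreases as $x_k$ moves toward $\ell_k$. Clipping moves $x_k$ toward $\ell_k$ without passing it.
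\end{proof}

\subsection{Manipulator Kinematics}

Consider a fixed-base serial chain with $n$ revolute joints. The angles $\theta\in\mathbb R^n$ are counted continuously, as by a multi-turn encoder, and the word \emph{global} refers to these coordinates. The relative poses are $\mathcal T_{i-1,i}=\mathcal T_{i-1,i}(0)\exp(\xi_i^\wedge\theta_i)$, and their ordered products are the link poses $\mathcal T_i\in SE(3)$. With $X_i=\Ad_{\mathcal T_{i-1,i}^{-1}}$ and $\tw_0=0$, the body twists satisfy
\begin{equation}\label{eq:twist}
\tw_i=X_i\tw_{i-1}+\xi_i\dot\theta_i=:J_i(\theta)\dot\theta,\qquad
\dot X_i=-\ad_{\xi_i\dot\theta_i}X_i .
\end{equation}
A reference $\theta^d(t)$ defines $\mathcal T_i^d$ and $\tw_i^d$ in the same way. We use the link errors of \cite{source},
\[
e_i=(\mathcal T_i^d)^{-1}\mathcal T_i,\qquad
\eta_i=\log(e_i)^\vee,\qquad
\tw_i^e=\Ad_{e_i^{-1}}\tw_i^d-\tw_i ,
\]
where the logarithm has rotation angle in $[0,\pi]$, with either choice at $\pi$. Put $\tilde\theta=\theta-\theta^d$ and $x=(\tilde\theta,\dot{\tilde\theta})$.

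\subsection{Manipulator Dynamics}

Let $R_i$ be the rotation of link $i$, let $g$ be the gravitational acceleration, and put $g_i=(0,R_i^\top g)$. The body and joint modules obey
\begin{align}
F_i&=M_i(\dot\tw_i-g_i)-\ad_{\tw_i}^\top M_i\tw_i+X_{i+1}^\top F_{i+1},\label{eq:body}\\
I_{mi}\ddot\theta_i&=\tau_i+d_i-\xi_i^\top F_i,\label{eq:joint}
\end{align}
with $F_{n+1}=0$. Here $F_i$ is the wrench transmitted to link $i$, $\tau$ is the control torque and $d$ is a disturbance. External wrenches on the links can be included in $d$ through the Jacobian transposes. For $g=0$ and $d=0$ this is the model of \cite{source}. The joint-space inertia is
\[
H(\theta)=\sum_{i=1}^nJ_i^\top M_iJ_i+\diag(I_{m1},\dots,I_{mn}),
\]
and $H^0(\theta)$ is the same matrix computed from $L^0$. Both are periodic and uniformly positive definite.

\begin{assumption}\label{ass}
The kinematics and $g$ are known, and $\theta,\dot\theta$ are measured. The matrix $L\in\mathscr P$ is constant. The reference and its first two derivatives are available, $\dot\theta^d$ is locally absolutely continuous, and $\dot\theta^d,\ddot\theta^d,d\in L^\infty$. The controller knows none of these three norms.
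\end{assumption}

Solutions are understood in the sense of Carath\'eodory, and differential relations hold almost everywhere.

\subsection{Performance Criterion of the Modular System}

Fix $\Gamma>0$. The required joint velocity and the velocity error are
\begin{equation}\label{eq:required}
\dot\theta^r=\dot\theta^d-\Gamma\tilde\theta+e^{-2\Gamma t}\nu,\qquad
\nu=\dot{\tilde\theta}(0)+\Gamma\tilde\theta(0),\qquad
s=\dot\theta^r-\dot\theta .
\end{equation}
The decaying term is a standard initialization of the required motion. It gives $s(0)=0$ for every initial state. The next lemma shows that it suffices to control $s$.

\begin{lem}\label{lem:kin}
Under Assumption~\ref{ass} there is a constant $C$, depending only on the kinematics, $\Gamma$ and $\|\dot\theta^d\|_\infty$, such that
\[
|\eta_i|+|\tw_i^e|\le C|x|,\qquad
|x(t)|\le C\Big(e^{-\Gamma t}|x(0)|+\sup_{u\le t}|s(u)|\Big),
\]
and $\limsup_{t\to\infty}|x|\le C\limsup_{t\to\infty}|s|$.
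\end{lem}

\begin{proof}
The matrix $e_i$ is a smooth periodic function of $(\theta,\theta^d)$ and equals $I$ when $\theta=\theta^d$. Thus $\|e_i-I\|=O(|\tilde\theta|)$. The logarithm is smooth near $I$ and bounded on the compact range of $e_i$, so $|\eta_i|=O(|\tilde\theta|)$. The formula $\tw_i^e=\Ad_{e_i^{-1}}J_i(\theta^d)\dot\theta^d-J_i(\theta)\dot\theta$ gives $|\tw_i^e|=O(|x|)$. The other claims follow by variation of constants from $\dot{\tilde\theta}=-\Gamma\tilde\theta-s+e^{-2\Gamma t}\nu$.
\end{proof}

\begin{defn}\label{def:perf}
The true and the nominal velocity-error energies are
\[
\En=\tfrac12s^\top H(\theta)s,\qquad Q=\tfrac12s^\top H^0(\theta)s .
\]
For a feedback gain $\lambda>0$, define the disturbance level along a solution and two related constants by
\[
\Delta=\operatorname*{ess\,sup}_{t\ge0}\frac{d^\top H(\theta)^{-1}d}{2\lambda^2},\qquad
c_L=\min_{\theta,\;u\ne0}\frac{u^\top H(\theta)u}{u^\top H^0(\theta)u},\qquad
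\Delta_*=\frac{\Delta}{c_L}.
\]
\end{defn}

We measure performance by $Q$, which the controller can compute. It does not know $\En$, $\Delta$ or $c_L$. Note that $\En\ge c_LQ$ and $\Delta\le\|d\|_\infty^2/(2\lambda^2\min_iI_{mi})$. If $L\in\mathcal S$, then $c_L\ge\kappa^{-1}$.

\section{Modular Geometric Control}\label{sec:nominal}

Let $\hat L(t)\in\mathscr P$ be any estimate, with spatial inertias $\hat M_i$ and rotor inertias $\hat I_{mi}$. Starting from $\tw_0^r=\mathscr A_0^r=0$, a forward pass computes
\begin{equation}\label{eq:forward}
\begin{aligned}
\tw_i^r&=X_i\tw_{i-1}^r+\xi_i\dot\theta_i^r,&
\mathscr A_i^r&=X_i\mathscr A_{i-1}^r-\ad_{\xi_i\dot\theta_i}X_i\tw_{i-1}^r+\xi_i\ddot\theta_i^r,\\
\tilde\tw_i&=\tw_i^r-\tw_i,&
b_i&=\mathscr A_i^r-g_i+\ad_{\tw_i}\tw_i^r+\lambda\tilde\tw_i .
\end{aligned}
\end{equation}
By \eqref{eq:twist}, $\mathscr A_i^r=\dot\tw_i^r$. By \eqref{eq:required}, $\ddot\theta^r$ needs no acceleration measurement. Starting from $F_{n+1}^r=0$, a backward pass computes
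\begin{align}
F_i^r&=\hat M_ib_i-\ad_{\tw_i}^\top\hat M_i\tw_i^r+X_{i+1}^\top F_{i+1}^r,\label{eq:wrench}\\
\tau_i&=\xi_i^\top F_i^r+\hat I_{mi}(\ddot\theta_i^r+\lambda s_i).\label{eq:torque}
\end{align}
This is a recursive controller of the Slotine--Li type \cite{slotine,niemeyer,zhu}. Its local regressors are
\begin{equation}\label{eq:W}
W_i=S(\tilde\tw_i,b_i)-S(\ad_{\tw_i}\tilde\tw_i,\tw_i^r),\qquad
W_{n+i}=s_i(\ddot\theta_i^r+\lambda s_i),
\end{equation}
and we put $W=\diag(W_1,\dots,W_{2n})$. With $\tilde F_i=F_i^r-F_i$, the virtual power flows at the two ends of link $i$ are
\[
p_i=\tilde F_i^\top\tilde\tw_i,\qquad
p_i^+=\tilde F_{i+1}^\top X_{i+1}\tilde\tw_i,\qquad p_0^+=p_n^+=0 .
\]

\begin{rmk}
The control law differs from that of \cite{source} in three ways. The term $\ad_{\tw_i}\tw_i^r$ produces a skew-symmetric Coriolis factorization, which removes the need for a velocity bound. The damping is proportional to the estimated inertia. Finally, the required twists are propagated through the joints. In \cite{source} they are prescribed link by link as $\Ad_{e_i^{-1}}\tw_i^d-\Gamma_i\eta_i$. The first equation of \eqref{eq:forward}, which is needed for the power flows to cancel, then imposes six conditions on the scalar $\dot\theta_i^r$. Already for one link with a small nonzero error, they are solvable only if $\xi_1$ is an eigenvector of $\Gamma_1$. In \eqref{eq:required} we instead feed back $\xi_i\tilde\theta_i$, a continuous logarithm of the relative error $(\mathcal T_{i-1,i}^d)^{-1}\mathcal T_{i-1,i}$.
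\end{rmk}

\begin{thm}\label{thm:modules}
Let Assumption~\ref{ass} hold, and apply \eqref{eq:forward}--\eqref{eq:torque} to \eqref{eq:body}--\eqref{eq:joint}. The module energies $\En_i=\frac12\tilde\tw_i^\top M_i\tilde\tw_i$ and $\En_{ai}=\frac12I_{mi}s_i^2$ satisfy
\begin{align}
\dot\En_i&=-2\lambda\En_i-\tr\big((\hat L_i-L_i)W_i\big)+p_i-p_i^+,\label{eq:bodybal}\\
\dot\En_{ai}&=-2\lambda\En_{ai}-(\hat I_{mi}-I_{mi})W_{n+i}-s_id_i-p_i+p_{i-1}^+ .\label{eq:jointbal}
\end{align}
Consequently,
\begin{equation}\label{eq:total}
\dot\En\le-\lambda(\En-\Delta)-\tr\big((\hat L-L)W\big).
\end{equation}
\end{thm}

\begin{proof}
The matrix $C_i=M_i\ad_{\tw_i}-\ad_{\tw_i}^\top M_i$ is skew-symmetric. Put $\tilde M_i=\hat M_i-M_i$. Subtracting \eqref{eq:body} from \eqref{eq:wrench} and using $\ad_{\tw_i}\tw_i=0$ gives
\[
\tilde F_i-X_{i+1}^\top\tilde F_{i+1}
=M_i\dot{\tilde\tw}_i+C_i\tilde\tw_i+\lambda M_i\tilde\tw_i
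+\tilde M_ib_i-\ad_{\tw_i}^\top\tilde M_i\tw_i^r .
\]
Multiply by $\tilde\tw_i^\top$ and use \eqref{eq:pairing} and \eqref{eq:W} to obtain \eqref{eq:bodybal}. From \eqref{eq:joint} and \eqref{eq:torque},
\[
I_{mi}(\dot s_i+\lambda s_i)=-(\hat I_{mi}-I_{mi})(\ddot\theta_i^r+\lambda s_i)-\xi_i^\top\tilde F_i-d_i .
\]
Multiply by $s_i$ and use $\xi_is_i=\tilde\tw_i-X_i\tilde\tw_{i-1}$ to obtain \eqref{eq:jointbal}.

Since $\tilde\tw_i=J_is$, the module energies add up to $\En$. The power flows add up to $p_0^+-p_n^+=0$. Young's inequality gives $|s^\top d|\le\lambda\En+\lambda\Delta$, and \eqref{eq:total} follows.
\end{proof}

The next theorem identifies $\Delta_*$ as the exact worst case when the inertias are known.

\begin{thm}\label{thm:nominal}
Let Assumption~\ref{ass} hold and let $\hat L\equiv L$. Then $Q(t)\le\Delta_*$ for all $t\ge0$. For every arm, every $L\in\mathscr P$ and every $\Delta>0$, there are an admissible reference, an initial state and a constant disturbance of level $\Delta$ for which $Q(t)\to\Delta_*$.
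\end{thm}

\begin{proof}
By \eqref{eq:total} and $\En(0)=0$, we have $c_LQ\le\En\le\Delta$. Lemma~\ref{lem:kin} then excludes finite escape.

Let $(\theta^*,s^*)$ attain the minimum that defines $c_L$, scaled so that $\frac12s^{*\top}H(\theta^*)s^*=\Delta$. Define
\[
\dot\theta^d+\Gamma(\theta^d-\theta^*)=(1-e^{-\lambda t})s^*,\qquad
\theta^d(0)=\theta^*,\qquad d=-\lambda H(\theta^*)s^*,
\]
and start the arm at rest at $\theta^*$, so that $\nu=0$. Along $\theta\equiv\theta^*$ we have $s=\dot\theta^r=(1-e^{-\lambda t})s^*$. The torque \eqref{eq:torque} is then the gravity torque plus $H(\theta^*)(\dot s+\lambda s)=-d$. Hence $\theta\equiv\theta^*$ is the solution. Its disturbance level is $\Delta$, and $Q\to\Delta/c_L$.
\end{proof}

\section{Adaptive Modular Geometric Control}\label{sec:adaptive}

Now let $L$ be unknown. The usual dead-zone argument stops adaptation on a sublevel set of the tracking Lyapunov function. That set is not available here, because $\En$ depends on $L$. We therefore never stop the estimate $\hat L$. It leaks toward an \emph{anchor} $L^a$, and only the anchor is gated. This will require no more than the lower bound $\En\ge c_LQ$.

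The estimate and the anchor start at $\hat L(0)=L^a(0)=L^0$ and evolve block by block according to
\begin{align}
\tfrac{d}{dt}\hat L^{-1}&=-\gamma^{-1}W+\lambda\big((L^a)^{-1}-\hat L^{-1}\big),\label{eq:estimate}\\
\tfrac{d}{dt}(L^a)^{-1}&=\lambda\rho\,\big(\Pi(\hat L)^{-1}-(L^a)^{-1}\big).\label{eq:anchor}
\end{align}
The first term of \eqref{eq:estimate} is the natural adaptation law $\dot{\hat L}=\gamma^{-1}\hat LW\hat L$ of \cite{lee}. To define the gate $\rho$, choose a margin $\varepsilon>0$ and put
\begin{equation}\label{eq:constants}
q=\sqrt{1+\varepsilon},\qquad B=\frac{2q\gamma}{q-1}\,(N\kappa^3+q).
\end{equation}
All modules share a counter $E$ and a threshold $\delta$, which obey
\begin{equation}\label{eq:gate}
\begin{aligned}
\chi&=\min\{1,(2-E)_+\},&\qquad
\rho&=\max\Big\{\chi,\ \frac{(Q-\delta)_+}{Q+\gamma}\Big\},\\
\dot E&=\frac{\lambda}{B}\,\rho\,Q,&
\dot\delta&=\delta\Big(\dot E\log q-\frac{\lambda}{\gamma}\,\chi\,\delta\Big),
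\end{aligned}
\end{equation}
with $E(0)=0$ and $\delta(0)=\gamma$. Differentiation verifies that
\begin{equation}\label{eq:delta}
\delta=\frac{\gamma\,q^{E}}{U},\qquad U(t)=1+\lambda\int_0^tq^{E}\chi\,du .
\end{equation}
In particular $\delta>0$ and $0\le\rho\le1$, and both $E$ and $U$ are nondecreasing.

While $E\le1$, the gate is fully open and $\delta$ decays like $1/t$. Once $E\ge2$, the anchor moves only when $Q>\delta$, and each further unit of $E$ multiplies $\delta$ by $q$. We call \eqref{eq:required}--\eqref{eq:W} together with \eqref{eq:estimate}--\eqref{eq:gate}, initialized as stated, the \emph{adaptive controller}. Its analysis uses
\[
v=\En+D(L\|\hat L),\qquad a=D(L\|L^a).
\]

\begin{thm}\label{thm:global}
Let Assumption~\ref{ass} hold, and let $\Gamma,\lambda,\gamma,\varepsilon>0$ and $\kappa\ge1$. For every $L\in\mathscr P$ and every $(\theta(0),\dot\theta(0))$, the adaptive closed loop has a unique solution on $[0,\infty)$. It satisfies $L^a(t)\in\mathcal S$ and
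\begin{equation}\label{eq:v}
\dot v\le\lambda(a+\Delta-v),\qquad v(t)\le\Delta+\bar a .
\end{equation}
The estimate $\hat L$ stays in a compact subset of $\mathscr P$, the signals $\dot\theta,\ddot\theta,\dot s,\tau$ are bounded, and
\begin{equation}\label{eq:uub}
|x(t)|+|\eta_i(t)|+|\tw_i^e(t)|\le C\Big(e^{-\Gamma t}|x(0)|+\sqrt{\Delta+\bar a}\Big),
\end{equation}
where $C$ depends only on the kinematics, $L$, $\Gamma$ and $\|\dot\theta^d\|_\infty$.
\end{thm}

\begin{proof}
The vector field is locally Lipschitz in the state, and measurable and locally bounded in time. So there is a unique maximal solution with $\hat L,L^a\in\mathscr P$. By \eqref{eq:anchor}, $(L^a)^{-1}$ is a convex combination of $(L^0)^{-1}$ and past values of $\Pi(\hat L)^{-1}$. The inverses of the elements of $\mathcal S$ form the closed convex set
\[
\{Y\in\mathscr P:\ \kappa^{-1}(L^0)^{-1}\preceq Y\preceq\kappa(L^0)^{-1}\}.
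\]
Hence $L^a\in\mathcal S$ and $a\le\bar a$.

Apply Lemma~\ref{lem:div}(b) to \eqref{eq:estimate} and add \eqref{eq:total}. The terms in $W$ cancel, which gives the first part of \eqref{eq:v}. The second part follows because $v(0)=a(0)\le\bar a$.

By Lemma~\ref{lem:div}(a), $\hat L$ stays in a compact subset of $\mathscr P$. The bound on $\En$ and Lemma~\ref{lem:kin} give \eqref{eq:uub}. Since $Q$ is bounded, $E$ grows at most linearly, and $0<\delta\le\gamma q^E$. Thus the solution exists for all time. Finally, $\dot\theta,\dot\theta^r,\ddot\theta^r$ are bounded and the kinematic maps are periodic. Hence $\tau$ is bounded, and so are $\ddot\theta$ and $\dot s$.
\end{proof}

For $\kappa=1$ the anchor stays at $L^0$ and $\bar a=D(L\|L^0)$. Theorem~\ref{thm:global} is then a global counterpart of the bound in \cite{source}. It remains to remove $\bar a$ from the ultimate bound. The key fact is that the counter can advance by at most one unit while the threshold is too high.

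\begin{lem}\label{lem:budget}
In the setting of Theorem~\ref{thm:global}, let $L\in\mathcal S$. If $\delta\ge q\Delta_*$ on $[t_1,t_2]$, then
\[
E(t_2)-E(t_1)\le1 .
\]
\end{lem}

\begin{proof}
Define $y$ by $\dot y=\lambda(a-y)$ and $y(0)=a(0)$. Then $0\le y\le\bar a$. By \eqref{eq:v} and $v(0)=y(0)$, we have $v\le y+\Delta$ at all times. Apply Lemma~\ref{lem:div}(b) to \eqref{eq:anchor}, and then Lemma~\ref{lem:div}(c):
\begin{equation}\label{eq:a}
\dot a\le\lambda\rho\big(D(L\|\hat L)-a\big)=\lambda\rho\,(v-\En-a).
\end{equation}
Since $v\le y+\Delta$, $\En\ge c_LQ$ and $0\le\rho\le1$, it follows that
\[
\dot a\le\lambda(y-a)_+-\lambda c_L\,\rho\,(Q-\Delta_*).
\]
Consider a time in $[t_1,t_2]$. If $Q>\delta$, then $Q-\Delta_*\ge(1-1/q)Q$. If $Q\le\delta$, then $\rho=\chi$. In both cases
\begin{equation}\label{eq:a2}
\dot a\le\lambda(y-a)_+-f_1+f_2,\qquad
f_1=\lambda c_L(1-1/q)\rho Q\ge0,\qquad f_2=\lambda c_L\Delta_*\chi\ge0 .
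\end{equation}

Let $z=\max\{a,y\}$, which is locally absolutely continuous. On the set $\{y>a\}$ we have $\dot z=\dot y=-\lambda(y-a)_+$. Almost everywhere on $\{y\le a\}$ we have $\dot z=\dot a\le f_2$, by \eqref{eq:a2}. Thus $\dot z\le-\lambda(y-a)_++f_2$ almost everywhere on $[t_1,t_2]$. Adding \eqref{eq:a2} gives $\dot a+\dot z\le-f_1+2f_2$. Since $0\le a+z\le2\bar a$,
\begin{equation}\label{eq:f}
\int_{t_1}^{t_2}f_1\,dt\le2\bar a+2\int_{t_1}^{t_2}f_2\,dt .
\end{equation}

We claim that the last integral is at most $c_Lq\gamma$. If $E(t_1)\ge2$, it is zero. Otherwise let $t'$ be the last time in $[t_1,t_2]$ with $E\le2$. Then $\chi=0$ on $(t',t_2]$, and \eqref{eq:delta} gives
\[
\lambda\int_{t_1}^{t_2}\chi\,dt\le U(t'),\qquad
q\Delta_*\le\delta(t')\le\frac{\gamma q^2}{U(t')} .
\]
Multiplying these inequalities proves the claim.

The left side of \eqref{eq:f} equals $c_L(1-1/q)B\,\big(E(t_2)-E(t_1)\big)$. Using $\bar a/c_L\le\gamma N\kappa^3$ and \eqref{eq:constants}, we conclude that
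\[
E(t_2)-E(t_1)\le\frac{2q}{(q-1)B}\Big(\frac{\bar a}{c_L}+q\gamma\Big)\le1 .\qedhere
\]
\end{proof}

We can now prove the main result. Put $h(w)=w^2/(w+\gamma)$ for $w\ge0$. This function is increasing and Lipschitz.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\Gamma,\lambda,\gamma,\varepsilon>0$ and $\kappa\ge1$, and suppose that $\kappa^{-1}L^0\preceq L\preceq\kappa L^0$. For every $(\theta(0),\dot\theta(0))$, all states of the adaptive controller are bounded, and the following hold.
\begin{enumerate}
\item[(i)] The ultimate error energy satisfies
\begin{equation}\label{eq:main}
\limsup_{t\to\infty}Q(t)\le(1+\varepsilon)\,\Delta_* ,
\end{equation}
where $\Delta_*$ is the known-inertia worst case of Theorem~\ref{thm:nominal}. In particular,
\[
\limsup_{t\to\infty}\big(|\eta_i|+|\tw_i^e|\big)\le C\|d\|_\infty ,
\]
with $C$ independent of $\kappa$, $\gamma$, $d$ and the initial state.
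\item[(ii)] For every $T\ge0$,
\begin{equation}\label{eq:excess}
\lambda\int_0^Th\big((Q-(1+\varepsilon)\Delta_*)_+\big)\,dt
\le B\Big(2+\log_q\Big(1+\frac{\Delta_*}{\gamma}(1+q^2\lambda T)\Big)\Big).
\end{equation}
Along each solution, the integral also stays bounded as $T\to\infty$.
\item[(iii)] Either $x(t)\to0$, or $(L^a)^{-1}$ has finite total variation, so that the anchor converges in $\mathcal S$.
\item[(iv)] If $d=0$, then $x$, $\eta_i$ and $\tw_i^e$ tend to zero, and for all $t\ge0$,
\[
\En(t)+\lambda\int_0^t\En\,du\le2D(L\|L^0).
\]
\end{enumerate}
\end{thm}

\begin{proof}
\emph{The threshold.} Let $t_*=\inf\{t\ge0:\delta(t)\le q\Delta_*\}$, with $\inf\emptyset=\infty$. Lemma~\ref{lem:budget} and \eqref{eq:delta} give
\begin{equation}\label{eq:before}
E(t)\le1,\qquad\rho(t)=\chi(t)=1,\qquad\delta(t)\le\frac{q\gamma}{1+\lambda t}\qquad(t<t_*).
\end{equation}
Suppose that $t\ge t_*$ and $\delta(t)>q\Delta_*$. Let $t_1$ be the last time in $[t_*,t]$ with $\delta\le q\Delta_*$. Then $\delta(t_1)=q\Delta_*$, and Lemma~\ref{lem:budget} applies on $[t_1,t]$. Since $U$ is nondecreasing, $\delta(t)\le q^{E(t)-E(t_1)}\delta(t_1)\le q^2\Delta_*$. Therefore
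\begin{equation}\label{eq:after}
\delta(t)\le q^2\Delta_*=(1+\varepsilon)\Delta_*\qquad(t\ge t_*).
\end{equation}
Whether or not $t_*$ is finite, we obtain $\delta\le\max\{q\gamma,q^2\Delta_*\}$ and $\limsup\delta\le(1+\varepsilon)\Delta_*$.

\emph{The counter.} If $E$ reaches $2$, then $U$ is constant from that time on, and the bound on $\delta=\gamma q^E/U$ bounds $E$. Hence $E$ is bounded in every case, that is, $\int_0^\infty\rho Q\,dt<\infty$. Together with Theorem~\ref{thm:global}, this bounds all controller states.

\emph{Proof of (i).} Let $w=(Q-\delta)_+$. Since $Q\ge w$,
\begin{equation}\label{eq:h}
\rho Q\ge\frac{wQ}{Q+\gamma}\ge h(w).
\end{equation}
Thus $h(w)$ is integrable. By Theorem~\ref{thm:global} and \eqref{eq:gate}, $\dot Q$ and $\dot\delta$ are bounded, so $h(w)$ is uniformly continuous in time. Barbalat's lemma gives $w\to0$. Hence $\limsup Q\le\limsup\delta$, which proves \eqref{eq:main}. The bound on the link errors follows from Lemma~\ref{lem:kin} and the bound on $\Delta$ stated after Definition~\ref{def:perf}.

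\emph{Proof of (ii).} The integrand in \eqref{eq:excess} is at most $\rho Q$. Before $t_*$ this holds because $\rho=1$ and $h(u)\le u$. After $t_*$ it follows from \eqref{eq:after} and \eqref{eq:h}. So the left side of \eqref{eq:excess} is at most $BE(T)$, which is bounded in $T$. If $T<t_*$, then $E(T)\le1$. Otherwise $q^E\chi\le q^2$ and \eqref{eq:after} give
\[
q^{E(T)}=\frac{\delta(T)U(T)}{\gamma}\le q^2\,\frac{\Delta_*}{\gamma}\,(1+q^2\lambda T).
\]
Taking logarithms yields \eqref{eq:excess}.

\emph{Proof of (iii).} If $U\to\infty$, then $\delta\to0$ because $E$ is bounded. Hence $Q\to0$, and $x\to0$ by Lemma~\ref{lem:kin}. Otherwise $U$ has a finite limit $U_\infty$, so $\chi$ is integrable and $\delta\ge\gamma/U_\infty$. Considering the cases $Q\le\delta$ and $Q>\delta$ shows that $\rho\le\chi+\rho Q/\delta$. Thus $\rho$ is integrable, and so is the right side of \eqref{eq:anchor}.

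\emph{Proof of (iv).} Here $\Delta_*=0$, so convergence follows from (i) and Lemma~\ref{lem:kin}. Also $t_*=\infty$, so $\rho\equiv1$ by \eqref{eq:before}. Adding \eqref{eq:v} and \eqref{eq:a} gives $\dot v+\dot a\le-\lambda\En$. Integrate, and use $v(0)=a(0)=D(L\|L^0)$.
\end{proof}

If the prior range is wrong, the controller still competes with every model inside it.

\begin{cor}\label{cor}
Let Assumption~\ref{ass} hold with an arbitrary $L\in\mathscr P$, and consider a solution of the adaptive closed loop. For $L'\in\mathcal S$, let $d'$ be the inverse-dynamics torque of the model $L'$ along the actual motion, minus $\tau$. Let $\Delta_*(L')$ be given by Definition~\ref{def:perf} for the pair $(L',d')$. Then all controller states are bounded, and
\[
\limsup_{t\to\infty}Q(t)\le(1+\varepsilon)\inf_{L'\in\mathcal S}\Delta_*(L').
\]
\end{cor}

\begin{proof}
By Theorem~\ref{thm:global}, $d'$ is bounded. The same trajectory solves the closed loop with inertia $L'$ and disturbance $d'$, so Theorem~\ref{thm:main} applies to that pair.
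\end{proof}

Inverse dynamics is linear in the inertia. The ultimate link errors are therefore at most $C\big(\|d\|_\infty+\operatorname{dist}(L,\mathcal S)\big)$, where $C$ now also depends on $\mathcal S$ and on the bounds on $\dot\theta$ and $\ddot\theta$. The distance from $L$ to the single point $L^0$ in \cite{source} is replaced by the distance to a set whose width the designer chooses.

\begin{rmk}
No growing gain is hidden in the design. Let $L\in\mathcal S$, and fix bounds on $|x(0)|$, $\|\dot\theta^d\|_\infty$, $\|\ddot\theta^d\|_\infty$ and $\|d\|_\infty$. Then $x,\hat L,L^a,\delta$ stay in one compact set. The controller equations are Lipschitz on that set, including at $\delta=0$, and $E$ enters them only through $\chi$. The torque and the Lipschitz constant of the controller are thus bounded uniformly over these data, in particular as $\|d\|_\infty\to0$.
\end{rmk}

\section{Results}\label{sec:results}

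The comparisons in this section are analytical. No simulations are reported.

\subsection{Performance Comparison}

Convergence for $d=0$ is already known for natural adaptation without leakage \cite{lee,hejrati22}. The new content of Theorem~\ref{thm:main} is that a single law satisfies \eqref{eq:main} at every disturbance level. We now show that adding a projection to the natural law does not achieve this. The argument is the bursting scenario of Tsakalis \cite{tsakalis}, written out for our control law.

Take one joint with a vertical axis and total inertia $m$, starting at rest on the reference. Then
\begin{equation}\label{eq:scalar}
m\ddot\theta=\tau+d,\qquad\tau=\hat m(\ddot\theta^r+\lambda s),\qquad
\ddot\theta^r=\ddot\theta^d+\Gamma(\Gamma\tilde\theta+s).
\end{equation}
Let $\zeta=\max\{|s|,\Gamma|\tilde\theta|\}$, and fix $0<m_-\le m_a<m_b\le m_+$ and $K>0$.

\begin{prop}\label{prop}
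Let $\lambda\ge3\Gamma m_+/m_-$. Consider a well-posed deterministic law that produces an absolutely continuous $\hat m\in[m_-,m_+]$ causally from the motion and the reference, with $|\dot{\hat m}|\le K$ whenever $\zeta\le1$ and $|\ddot\theta^d|\le1$. Suppose that, for $m\in\{m_a,m_b\}$ and every admissible reference, $\zeta\to0$ whenever $d$ is bounded and eventually zero.

Then there is $c_0>0$ with the following property. For $m=m_a$ and every $\bar d>0$, some reference with $|\dot\theta^d|,|\ddot\theta^d|\le1$ and some disturbance with $|d|\le\bar d$ give $\limsup_{t\to\infty}|s|\ge c_0$.
\end{prop}

\begin{proof}
Choose $b\in(0,1]$ with $\Gamma b\le1$ and $m_+(3\Gamma+\lambda)b\le\bar d$, and put $\mu=m_b-m_a$. We repeat three steps, each of which begins and ends with $\dot\theta^d=0$.

First, keep $\ddot\theta^d=0$ and $d=0$ until a time $t_1$ at which $\zeta\le b$. Such a time exists by hypothesis.

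Second, apply $\ddot\theta^d=\Gamma b\cos(t-t_1)$ and $d=(m_a/m_b-1)\tau$. Then $m_b\ddot\theta=\tau$, so
\[
\dot s=\frac{\hat m}{m_b}\Big[\Big(\frac{m_b}{\hat m}-1\Big)\ddot\theta^r-\lambda s\Big],\qquad
\dot{\tilde\theta}=-\Gamma\tilde\theta-s .
\]
Whenever $\zeta\ge b$ we have $|\ddot\theta^r|\le3\Gamma\zeta$, and the condition on $\lambda$ gives $\dot\zeta\le0$. Thus $\zeta\le b$ and $|d|\le|\tau|\le\bar d$ throughout this step.

If the step lasted forever, the whole motion would be that of the inertia $m_b$ under the disturbance $m_b\ddot\theta-\tau$, which is bounded and vanishes after $t_1$. Then $\zeta\to0$, and
\[
\dot s=(1-\hat m/m_b)\,\Gamma b\cos(t-t_1)+o(1).
\]
The first term is Lipschitz, and its integrals over intervals of any fixed length tend to zero because $s\to0$. So it tends to zero, and $\hat m(t_1+2\pi k)\to m_b$. By causality, we may end the step at a time $t_2=t_1+2\pi k$ with $\hat m(t_2)\ge m_a+3\mu/4$.

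Third, apply $\ddot\theta^d=\cos(t-t_2)$ and $d=0$ for a time $2\pi$. Put $t_0=\min\{1,\mu/(4K)\}$, and suppose that $\zeta\le c_0\le1$ on $[t_2,t_2+t_0]$. On this interval $\hat m-m_a\ge\mu/2$ and $\ddot\theta^d\ge1/2$, so \eqref{eq:scalar} gives
\[
-2c_0\le s(t_2+t_0)-s(t_2)\le t_0\Big(-\frac{\mu}{4m_a}+(2\Gamma+\lambda)\frac{m_+}{m_-}\,c_0\Big).
\]
This is false for a sufficiently small $c_0$ that does not depend on $b$. Hence $\zeta$ exceeds $c_0$ in every cycle. Each cycle lasts at least $2\pi$, so $\limsup\zeta\ge c_0$. Finally, $\limsup\Gamma|\tilde\theta|\le\limsup|s|$, which proves the claim.
\end{proof}

The natural law $\dot{\hat m}=\gamma^{-1}\hat m^2s(\ddot\theta^r+\lambda s)$, projected onto $[m_-,m_+]$, belongs to this class. Indeed, once the disturbance has ended, $\frac12ms^2+\gamma\phi(m/\hat m)$ has derivative at most $-\lambda ms^2$, and Barbalat's lemma applies. Under the stated gain condition, its worst-case ultimate error therefore stays above $c_0$ as $\|d\|_\infty\to0$. The ultimate error in Theorem~\ref{thm:main} is $O(\|d\|_\infty)$.

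Proposition~\ref{prop} also explains why $\Delta$ is a supremum over the whole run. No law with bounded range and rate as above can, under that gain condition, satisfy $\limsup|s|\le C\limsup|d|$ for both inertias. Such a bound would imply the hypothesis of the proposition and contradict its conclusion.

\subsection{Quantitative Analysis}

Each link and its joint carry $22$ adaptive states: two symmetric $4\times4$ matrices and two scalars. The whole arm adds $E$ and $\delta$. The energy $Q$ is a sum of local terms, which can be accumulated in the forward pass, and only $\rho$ must be sent back. Memory and computation per evaluation are therefore $O(n)$, as in \cite{source}.

The sharp bound has three costs. First, it needs the prior range, which the adaptation law of \cite{source} does not use. Outside that range, Theorem~\ref{thm:global} and Corollary~\ref{cor} apply. Second, we claim no uniform time for reaching the level \eqref{eq:main}. The uniform statements are \eqref{eq:uub} and \eqref{eq:excess}, and their constants grow with $n$ and $\kappa$. For small $\varepsilon$, the coefficient of $\log T$ in \eqref{eq:excess} is of order $\gamma n\kappa^3/\varepsilon^2$. Third, once $E\ge2$ the threshold never decreases. A large temporary disturbance can thus leave a wide dead zone until the controller is reinitialized.

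\section{Conclusion}\label{sec:conclusion}

For fixed-base revolute manipulators, a modification of the controller of \cite{source} gives global uniform ultimate boundedness for all physically consistent inertias. When the inertias lie in a known range, the ultimate error energy is at most $1+\varepsilon$ times the exact known-inertia worst case at the same peak disturbance level. This holds without excitation, without knowledge of that level and with fixed gains, while the modular structure and the physical consistency of the estimates are retained. It remains open whether a controller with fixed gains and memory linear in $n$ can reach $\varepsilon=0$ or dispense with the prior range. Measurement noise and experimental evaluation are also left for future work.

\end{document}
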